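# Priors for Bayesian Networks: Convergence Under Arc Reversal in Discrete and Gaussian Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Geiger construct priors for Bayesian networks by changing variables between complete network structures and extracting local marginal densities. For most priors this construction is inconsistent, because parameters that are independent in one structure are dependent in another. We ask what happens when the construction is applied anyway, and repeated. We show that the priors converge in relative entropy to a Dirichlet distribution in discrete domains, and to a normal–Wishart distribution in Gaussian domains with at least three variables. The initial prior need only have finite relative entropy from some conjugate prior, and the limit is the conjugate prior closest to it. The associated scoring metrics converge to the BDe and BGe metrics. Thus the distributions known to be the only fixed points of the construction are also its global attractors.

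## 1 Introduction

Heckerman and Geiger (1995) derive the parameter priors of all network structures from a single prior on the joint-space parameters. Their construction changes variables to the parameters of a complete structure, and then extracts the marginal density of each local parameter set. The extraction loses nothing when these sets are independent, as they are under Dirichlet and normal–Wishart priors. As their Section 7.1 shows by example, however, independence need not survive the reversal of an arc.

In this paper, we ask what the construction does to the other priors. Take any prior, replace it by the product of its local marginals in one complete structure, reverse some arcs, and repeat. Does the process settle, and if so, where? We prove that it converges to a Dirichlet or normal–Wishart prior. The limit does not depend on the order in which the structures are visited, and it can be computed in advance from finitely many expectations.

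The closest earlier results are the characterizations of Geiger and Heckerman (1997, 2002), stated below as Theorem 1. Massam and Wesołowski (2016) and Kołodziejek et al. (2023) give characterizations of the same kind for other families. These results identify fixed points, and to our knowledge the iteration itself has not been studied.

Our starting point is Boltzmann's observation that entropy increases when correlations are discarded. This idea underlies the entropic central limit theorem (Barron, 1986), and Carlen and Soffer (1991) combine it with compactness and a characterization, as we do. It has also been applied to random exchanges (Apenko, 2013) and to recombination (Caputo and Sinclair, 2018). Itoh (2026) identifies the conserved energy and the equilibria of a kinetic model built on the Matsumoto–Yor map, which also preserves independence. The main difficulty in our problem is that a vanishing amount of probability might carry part of the conserved expectations to the boundary of the parameter space. We show that such an escape would have to be slow, and that a slow escape would produce an infinite amount of entropy.

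We consider a domain $U=\{x_1,\dots,x_n\}$ with parameter space $\Theta$. In the *discrete case*, each variable has finitely many states, at least two, and $\Theta$ consists of the positive joint tables $\theta=(\theta_x)$. In the *Gaussian case*, $\Theta$ consists of the pairs $\theta=(\mu,W)$, where $\mu$ is the mean and $W=\Sigma^{-1}$ is the precision matrix. A *prior* is a distribution on $\Theta$ that has a density. We write $K(P\|Q)$ for relative entropy and $h$ for Hellinger distance, so that $h(P,Q)^2=\int(\sqrt p-\sqrt q)^2\le K(P\|Q)$. The letter $C$ denotes constants that may change from line to line.

A complete structure corresponds to an ordering $\sigma$ of $U$, in which the parents $\Pi_i$ of $x_i$ are its predecessors. We divide its parameters into *blocks* $\theta_a$, $a\in\sigma$. In the discrete case, a block is the distribution of one variable given one state of its parents. In the Gaussian case, a block is the intercept, coefficients, and conditional variance $(m_i,b_i,v_i)$ of one variable. The map $\theta\mapsto(\theta_a)_{a\in\sigma}$ is an analytic diffeomorphism onto a product of open sets. We let $N$ bound the number of blocks in an ordering, and let $\mathcal P_\sigma$ be the set of priors under which the blocks of $\sigma$ are independent. In the terms of Spiegelhalter and Lauritzen (1990), this is global and local independence in the discrete case, and global independence in the Gaussian case.

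It is convenient to represent a Gaussian block by its *row* $u_i=(-m_i,-b_i,1)/\sqrt{v_i}$. The entries are indexed by a constant, the parents, and $x_i$. Padding the rows with zeros, we have in every ordering

$$
\hat W\equiv\begin{pmatrix}\mu'W\mu&-\mu'W\\-W\mu&W\end{pmatrix}=\sum_i u_iu_i',\qquad \log|W|=-\sum_i\log v_i. \tag{1}
$$

Suppose $x_j$ immediately precedes $x_k$. Write their rows as $(c,d)$ and $(\gamma,\beta,\eta)$, where $d,\eta>0$ and $\beta$ is the entry indexed by $x_j$. Reversing the arc rotates the two rows. With $r=\sqrt{d^2+\beta^2}$, the new rows of $x_k$ and $x_j$ are

$$
(c^*,d^*)=\Big(\frac{d\gamma-\beta c}{r},\frac{d\eta}{r}\Big),\qquad
(\gamma^*,\beta^*,\eta^*)=\Big(\frac{dc+\beta\gamma}{r},\frac{\beta\eta}{r},r\Big). \tag{2}
$$

This transformation is its own inverse.

Let $S(\theta)$ be the vector of all $\log\theta_x$ in the discrete case. In the Gaussian case, let it consist of the distinct entries of $\hat W$ together with $\log|W|$. Let $\mathcal S$ be the span of the components of $S$ and the constants. The Dirichlet or normal–Wishart priors, which we call *conjugate*, form the regular exponential family with densities proportional to $\exp(\lambda\cdot S)$. They belong to every $\mathcal P_\sigma$ (Heckerman and Geiger, 1995, Section 7). We need the converse.

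**Theorem 1 (Geiger and Heckerman, 1997, 2002; Bobecka and Wesołowski, 2009)** *Let $n\ge2$ in the discrete case and $n\ge3$ in the Gaussian case. A prior that belongs to every $\mathcal P_\sigma$ is conjugate.*

The discrete statement is the theorem for two-way tables, applied with rows $x_1$ and columns $(x_2,\dots,x_n)$. Its original assumption of a positive density was removed by Járai (1998) and by Bobecka and Wesołowski.

## 2 An Iterative Approach for Constructing Priors

For a prior $P$, let $M_\sigma P$ be the member of $\mathcal P_\sigma$ whose blocks have the same marginal distributions as under $P$. Given an initial prior $P_0$ and orderings $\sigma_1,\sigma_2,\dots$, we define

$$
P_t=M_{\sigma_t}P_{t-1}. \tag{3}
$$

We write $E_t$ for expectation under $P_t$. We make three assumptions, the first of which is in force throughout.

**Assumption 1 (Domain Size)** *The domain is discrete with $n\ge2$, or Gaussian with $n\ge3$.*

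**Assumption 2 (Finite Divergence)** *$K(P_0\|Q)<\infty$ for some conjugate prior $Q$.*

The initial density need not be smooth, bounded, or positive.

**Assumption 3 (Structure Recurrence)** *For some $w$, the set of times $t$ such that $\sigma_{t+1},\dots,\sigma_{t+w}$ include every ordering has positive lower density.*

This assumption holds for any periodic tour of the complete structures, including a tour that reverses one arc at a time. It also holds almost surely when the orderings are drawn independently from a distribution that gives each of them positive probability.

The iteration has conserved quantities. Define the *energy* $V\in\mathcal S$ by $V=-\sum_x\log\theta_x$ in the discrete case and by $V=\operatorname{tr}\hat W-\log|W|$ in the Gaussian case. By the chain rule and Equation 1, every ordering gives decompositions

$$
S=\sum_{a\in\sigma}S_a(\theta_a),\qquad V=\sum_{a\in\sigma}V_a(\theta_a),\qquad V_a\ge0,\qquad |S_a|\le CV_a. \tag{4}
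$$

For example, the energy of a Gaussian block is $|u_i|^2+\log v_i$.

**Lemma 2 (Conservation and Monotonicity)** *Given Assumption 2, there is a unique conjugate prior $Q^*$ with $E_{Q^*}S=E_0S$. It minimizes $K(P_0\|Q)$ over conjugate $Q$. For all $t$, we have $E_tS=E_0S$ and*

$$
K(P_t\|Q^*)=K(P_t\|P_{t+1})+K(P_{t+1}\|Q^*). \tag{5}
$$

**Proof:** The energy has a finite exponential moment under each conjugate prior, so Assumption 2 gives $E_0V<\infty$. Because $P_0$ has a density, $E_0S$ is interior to the convex hull of the range of $S$. Each such point is the mean of exactly one member of a regular exponential family (Barndorff-Nielsen, 1978, Chapter 9). The log ratio of two conjugate densities lies in $\mathcal S$, so $K(P_0\|Q)=K(P_0\|Q^*)+K(Q^*\|Q)$.

Conservation follows from Equation 4. Finally, let $f=dP_t/dQ^*$, and let $f_a$ be the corresponding density ratio for block $a\in\sigma_{t+1}$. Then $dP_{t+1}/dQ^*=\prod_af_a$. Taking expectations in $\log f=\log(f/\prod_af_a)+\sum_a\log f_a$ gives Equation 5. $\Box$

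## 3 A General Convergence Theorem

In this section, we treat both kinds of domain together. The argument rests on two lemmas whose proofs depend on the domain, and which we prove in Sections 6 and 7. For a prior $P$, define

$$
\delta(P)=\max_\sigma\ \inf_{P'\in\mathcal P_\sigma}h(P,P').
$$

**Lemma 3 (Compactness)** *Let $P_t$ be any sequence of priors such that $K(P_t\|Q^*)$ is bounded and $\delta(P_t)\to0$. Then a subsequence converges in total variation.*

For a conjugate prior $Q$, let $\mathcal A_\sigma$ be the closed subspace of $L^2(Q)$ consisting of the *additive* functions $\sum_{a\in\sigma}g_a(\theta_a)$.

**Lemma 4 (Additive Functions)** *For each conjugate $Q$ there is a constant $C$ such that, for all $g\in L^2(Q)$,*

$$
\operatorname{dist}(g,\mathcal S)\le C\max_\sigma\operatorname{dist}(g,\mathcal A_\sigma).
$$

Together, these lemmas compare the distance from the conjugate family with $\delta$.

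**Lemma 5** *Under the hypotheses of Lemma 3, there are, along a subsequence, conjugate priors $Q_t$ such that $h(P_t,Q_t)=O(\delta(P_t))$ and the parameters of $Q_t$ converge to those of a conjugate prior $Q$.*

**Proof:** Take the subsequence given by Lemma 3. Its limit $Q$ lies in every $\mathcal P_\sigma$, and is conjugate by Theorem 1. Let $Q_t$ minimize the distance $h(P_t,Q_t)$ over a small closed ball of parameters centered at those of $Q$. Call the minimum $\epsilon_t$. Then $\epsilon_t\to0$, and the parameters of $Q_t$ converge to those of $Q$.

Suppose that $\epsilon_t>0$ and $\delta(P_t)/\epsilon_t\to0$ along a further subsequence. Let $p_t$ and $q_t$ be the square roots of $dP_t/dQ$ and $dQ_t/dQ$. Both tend to $1$ in $L^2(Q)$, and $g_t=(p_t-q_t)/\epsilon_t$ is a unit vector. It is orthogonal to $p_t+q_t$, because $p_t$ and $q_t$ have equal norms. By minimality, it is also orthogonal for large $t$ to the components of $(S-E_{Q_t}S)q_t$, which converge to those of $S-E_QS$. Hence $\operatorname{dist}(g_t,\mathcal S)\to1$.

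Now fix $\sigma$. Within $o(\epsilon_t)$ of $p_t$ there is a root density of the form $\prod_ap_{ta}(\theta_a)$. Also, $q_t=\prod_aq_{ta}(\theta_a)$. Marginalization does not increase Hellinger distance, so $\|p_{ta}-q_{ta}\|=O(\epsilon_t)$ and every factor tends to $1$. Changing one factor at a time, and using the independence of the blocks under $Q$, we obtain

$$
\prod_ap_{ta}-\prod_aq_{ta}=\sum_a(p_{ta}-q_{ta})+o(\epsilon_t)\quad\text{in }L^2(Q).
$$

Thus $\operatorname{dist}(g_t,\mathcal A_\sigma)\to0$ for every $\sigma$, contradicting Lemma 4. $\Box$

We return to the sequence in Equation 3. Let $\ell_t=\log^+(dP_t/dQ^*)$. The next lemma limits the speed at which energy or relative entropy can move into rare events.

**Lemma 6 (Slow Escape)** *Given Assumption 2, let $Z_t$ be either $V$ or $\ell_t$. If $L_t/(t\log t)\to\infty$ along a sequence of times $t\to\infty$, then $E_t[Z_t;Z_t>L_t]\to0$ along that sequence.*

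**Proof:** For $L\ge2$, let $\phi(z)=z^2$ on $[0,L]$ and $\phi(z)=2Lz-L^2$ for $z>L$. Because $\phi(0)=0$ and $0\le\phi''\le2$, nonnegative numbers $z_a$ satisfy

$$
\sum_a\phi(z_a)\le\phi\Big(\sum_az_a\Big)\le\sum_a\phi(z_a)+2\sum_{a<b}z_az_b.
$$

Let the $z_a$ be functions of the respective blocks of $\sigma_{t+1}$. We apply the upper bound under $P_{t+1}$, where they are independent, and the lower bound under $P_t$, where they have the same marginals. We get

$$
E_{t+1}\phi\Big(\sum_az_a\Big)\le E_t\phi\Big(\sum_az_a\Big)+\Big(\sum_aE_tz_a\Big)^2. \tag{6}
$$

The choice $z_a=V_a$ gives $E_{t+1}\phi(V)\le E_t\phi(V)+(E_0V)^2$.

Next, take $z_a=\log^+f_a$, with $f$ and $f_a$ as in the proof of Lemma 2. Then $\ell_{t+1}\le\sum_az_a$. Each of $E_tz_a$ and $E_t\ell_t$ is at most $K(P_0\|Q^*)+1$. Furthermore,

$$
E_t\exp\Big(\sum_az_a-\ell_t\Big)\le E_{Q^*}\prod_a(1+f_a)\le2^N.
$$

Hence $R=(\sum_az_a-\ell_t)^+$ satisfies $P_t(R>s)\le2^Ne^{-s}$. We have

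$$
\phi(\ell_t+R)\le\phi(\ell_t)+2\min(\ell_t,L)R+R^2,
$$

$$
E_t[\min(\ell_t,L)R]\le(\log L)E_t\ell_t+L\,E_t(R-\log L)^+\le C\log L.
$$

Equation 6 therefore gives $E_{t+1}\phi(\ell_{t+1})\le E_t\phi(\ell_t)+C\log L$, with $C$ independent of $t$ and $L$.

In both cases, since $\phi(z)\ge Lz$ for $z\ge L$,

$$
E_t[Z_t;Z_t>L]\le\frac{E_0\phi(Z_0)}{L}+\frac{Ct\log L}{L}.
$$

Set $L=L_t$. The second term tends to zero by hypothesis. The first does so by dominated convergence, because $\phi(z)/L\le\min(z^2/L,2z)$. $\Box$

These lemmas yield our main result.

**Theorem 7 (Convergence)** *Given Assumptions 1 through 3, $K(P_t\|Q^*)$ decreases to zero, where $Q^*$ is the conjugate prior that minimizes $K(P_0\|Q)$.*

**Proof:** By Equation 5, $K(P_t\|Q^*)$ is nonincreasing and $\sum_th(P_t,P_{t+1})^2<\infty$. Let $\mathcal T$ be the set of times in Assumption 3. For $t\in\mathcal T$,

$$
\delta(P_t)\le\sum_{s=t}^{t+w-1}h(P_s,P_{s+1}),
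$$

so that $\sum_{t\in\mathcal T}\delta(P_t)^2<\infty$. On the other hand, the sum of $1/(t\log t)$ over a set of positive lower density diverges. Thus $\delta(P_t)^2\,t\log t\to0$ along a subsequence.

Pass to the further subsequence given by Lemma 5. Along it, we can choose $L_t$ such that

$$
L_t/(t\log t)\to\infty,\qquad L_t\,h(P_t,Q_t)^2\to0.
$$

Any two densities satisfy $p\le2q+2(\sqrt p-\sqrt q)^2$. Therefore, for $Z_t$ as in Lemma 6 and any fixed $s>0$,

$$
E_t[Z_t;Z_t>s]\le2E_{Q_t}[Z_t;Z_t>s]+2L_t\,h(P_t,Q_t)^2+E_t[Z_t;Z_t>L_t].
$$

The last two terms tend to zero. Moreover, $E_{Q_t}Z_t^2$ is bounded. For $V$, this holds because the parameters of $Q_t$ converge. For $\ell_t$, we use in addition the bounds $\ell_t\le\log^+(dP_t/dQ_t)+C(1+V)$ and $Q_t(dP_t/dQ_t>e^z)\le e^{-z}$. Consequently,

$$
\limsup_tE_t[Z_t;Z_t>s]\le C/s. \tag{7}
$$

Along the subsequence, $P_t\to Q$ in total variation. Because $|S|\le CV$, Equation 7 for $V$ gives $E_tS\to E_QS$. Lemma 2 then shows that $Q=Q^*$. It follows that $P_t(\ell_t>\epsilon)\to0$ for every $\epsilon>0$, and Equation 7 for $\ell_t$ gives $K(P_t\|Q^*)\le E_t\ell_t\to0$. By monotonicity, the whole sequence converges. $\Box$

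Near the limit, convergence is geometric. Let $g_t=dP_t/dQ^*-1$, and take norms in $L^2(Q^*)$.

**Theorem 8 (Local Rate)** *Suppose that every $w$ consecutive steps include all orderings. There are $\epsilon>0$, $\kappa<1$, and $C$, depending only on $Q^*$ and $w$, such that $\|g_0\|\le\epsilon$ implies $\|g_t\|\le C\kappa^t\|g_0\|$ for all $t$.*

**Proof:** By Lemma 2, $g_t$ is orthogonal to $\mathcal S$. One step sends $g$ to $\prod_a(1+g_a)-1$, where $g_a=E_{Q^*}[g\mid\theta_a]$. For $\|g\|\le1$, this differs by $O(\|g\|^2)$ from $\sum_ag_a$, the orthogonal projection of $g$ on $\mathcal A_\sigma$.

Let $y_0=g_t$, and let $y_1,\dots,y_w$ be its successive projections for the next $w$ orderings. By Lemma 4,

$$
\|y_0\|^2-\|y_w\|^2=\sum_s\|y_s-y_{s-1}\|^2\ge\frac1w\max_s\|y_0-y_s\|^2\ge\frac{\|y_0\|^2}{wC^2}.
$$

Thus $\|g_{t+w}\|\le\kappa_0\|g_t\|+O(\|g_t\|^2)$ for some $\kappa_0<1$. The theorem follows by induction when $\epsilon$ is small. $\Box$

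## 4 Special-Case Limits

Each $P_t$ defines a scoring metric. Given any network structure $B_s$, take its local parameter blocks to be independent, each with its marginal distribution under $P_t$. Let $p_t(\cdot\mid B_s)$ be the resulting distribution of a database of $m$ cases. The same construction applied to $Q^*$ gives the BDe or BGe marginal likelihood, which we denote by $p_*(\cdot\mid B_s)$.

**Theorem 9 (Convergence of Metrics)** *Given Assumptions 1 through 3, for every structure $B_s$ and every database size $m$,*

$$
K\big(p_t(\cdot\mid B_s)\,\|\,p_*(\cdot\mid B_s)\big)\le nK(P_t\|Q^*)\to0.
$$

**Proof:** The left side is at most the relative entropy between the two parameter priors, which is a sum over blocks. The blocks of $x_i$ all belong to one ordering $\sigma$, beginning with $\Pi_i,x_i$. Their contribution is therefore at most $K(M_\sigma P_t\|Q^*)\le K(P_t\|Q^*)$. $\Box$

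### 4.1 The Limiting BDe Metric

Let $\psi$ be the digamma function. By Lemma 2, the limiting Dirichlet parameters $N'_x$ and their sum $N'$ are the unique solution of

$$
\psi(N'_x)-\psi(N')=E_0\log\theta_x\quad\text{for all }x.
$$

As an illustration, consider the prior that Heckerman and Geiger use to exhibit inconsistency. There are two binary variables, and $\theta_x$, $\theta_{y|x}$, and $\theta_{y|\bar x}$ are independent and uniform. The logarithm of each joint probability has expectation $-2$. Repeatedly reversing the arc therefore leads to the symmetric Dirichlet prior with $\psi(N')-\psi(N'/4)=2$. Its effective sample size is $N'\approx3.04$.

### 4.2 The Limiting BGe Metric

Let $\bar W=E_0W$. In the notation of Heckerman and Geiger, matching the expectation of $S$ gives

$$
\mu_0=\bar W^{-1}E_0[W\mu],\qquad N'_\mu=\frac{n}{E_0[(\mu-\mu_0)'W(\mu-\mu_0)]},\qquad T_0=N'_T\bar W^{-1},
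$$

where $N'_T>n-1$ is the unique solution of

$$
\sum_{i=1}^n\psi\Big(\frac{N'_T+1-i}{2}\Big)-n\log\frac{N'_T}{2}=E_0\log|W|-\log|\bar W|.
$$

## 5 Role of the Assumptions

Theorem 7 fails for two Gaussian variables. The entry $w_{12}$ of $W$ is then a function of the last block in both orderings, so its distribution never changes. Likewise, if only global independence were imposed on two binary variables, the distribution of the odds ratio would never change. These invariants correspond to the nonconjugate fixed points found by Geiger and Heckerman (1995).

Theorem 7 gives no rate, and no rate can be given in terms of an upper bound on $K(P_0\|Q^*)$ alone. The following example adapts one that Bobylev and Cercignani (1999) gave for the Boltzmann equation. Let $Q$ be Dirichlet, let $Q_\epsilon$ be obtained from it by replacing one parameter $N'_x$ with $\epsilon$, and put $P_0=(1-\epsilon)Q+\epsilon Q_\epsilon$. As $\epsilon\to0$,

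$$
K(P_0\|Q^*)\le K(P_0\|Q)\le\epsilon K(Q_\epsilon\|Q)=O(1).
$$

The expectation $E_0\log\theta_x$ tends to $E_Q\log\theta_x-1$, and the other components of $E_0S$ tend to their values under $Q$. Thus $Q^*$ tends to a Dirichlet prior different from $Q$. Each $M_\sigma$ fixes $Q$ and is $N$-Lipschitz in total variation, however, so $P_t$ is within $N^t\epsilon$ of $Q$. The iteration can therefore stay near the wrong conjugate prior for arbitrarily long.

## 6 Compactness

In this section, we prove Lemma 3. The idea is that an arc reversal acts as a convolution, and so removes fine oscillations from the densities.

Call a sequence of densities on an open set *tame* if, for each $\epsilon$, its members are within $\epsilon$ in $L^1$ of functions having a common bound and a common compact support. A sequence with bounded relative entropy from a fixed density is tame. Call densities $f_t$ *equicontinuous along* a subspace $F$ if $\sup_t\|f_t(\cdot+v)-f_t\|_1\to0$ as $v\to0$ in $F$. This property is unaffected by errors that tend to zero in $L^1$. By the Kolmogorov–Riesz theorem, a tight sequence that is equicontinuous along each of a spanning family of subspaces has a subsequence converging in $L^1$.

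**Lemma 10 (Smoothing)** *Let $Y_t$, $Z_t$, and $B_t$ be independent with tame densities, the first two on connected open sets and the third on $\mathbb R^d$. Let $\Phi(y,z)$ be an analytic map into a subspace $F\subseteq\mathbb R^d$. Suppose that for no nonzero $\xi\in F$ is $\xi\cdot\Phi$ the sum of a function of $y$ and a function of $z$. Then the densities of $\Phi(Y_t,Z_t)+B_t$ are equicontinuous along $F$.*

**Proof:** By tameness, we may replace the densities by functions with a common bound and common compact supports. Let $\chi_t$ be the Fourier transform of the resulting image under $\Phi$. Two applications of the Cauchy–Schwarz inequality give

$$
|\chi_t(\xi)|^4\le C\int\exp(i\xi\cdot\Psi)\,dy\,dy'\,dz\,dz',
$$

where $\Psi=\Phi(y,z)-\Phi(y,z')-\Phi(y',z)+\Phi(y',z')$ and the integral is over a fixed compact product set.

Suppose $|\xi|\to\infty$ in $F$ with $\xi/|\xi|\to\omega$. By hypothesis, the analytic function $\omega\cdot\Psi$ is not constant, so its gradient vanishes only on a closed null set. Approximate the indicator of the region of integration in $L^1$ by a smooth function with compact support outside this null set. Integration by parts then shows that the integral tends to zero. Hence $\sup_t|\chi_t(\xi)|\to0$ as $|\xi|\to\infty$ in $F$.

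The densities of $B_t$ are now bounded in $L^2$, so Plancherel's theorem gives equicontinuity of the convolutions along $F$ in $L^2$. Their supports are uniformly bounded, so the same holds in $L^1$. $\Box$

We check the hypothesis on $\Phi$ as follows. Suppose that the range of $\Phi$ spans $F$, that $\Phi\to0$ for almost every $z$ along some sequence of values of $y$, and that $\Phi\to0$ for every $y$ along some sequence of values of $z$. If $\xi\cdot\Phi$ were such a sum, the first limit would show that it does not depend on $z$. The second would then show that it vanishes, so that $\xi=0$.

Now let $P_t$ be as in Lemma 3. Because $M_\sigma$ is Lipschitz and fixes $\mathcal P_\sigma$, the total variation between $P_t$ and $M_\sigma P_t$ tends to zero for every $\sigma$. Let $\sigma$ end with $x_j,x_k$, and let $\sigma^*$ exchange these two variables. In suitable coordinates, we shall write each block of $x_k$ in $\sigma$ as $A+B$, where

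- $A$ and $B$ depend on disjoint sets of blocks of $\sigma^*$;
- $B$ has a density under $Q^*$;
- $A=\Phi(Y,Z)$, for disjoint sets $Y$ and $Z$ of blocks of $\sigma$.

Under $P_t$, the marginals of $Y$, $Z$, and $B$ are tame. Using first $M_{\sigma^*}P_t$ and then $M_\sigma P_t$, we see that the distribution of $A+B$ is within $o(1)$ of the one in Lemma 10.

### 6.1 The Discrete Case

Condition on a fixed state of the variables other than $x_j$ and $x_k$, and suppress it in the notation. Fix a state $q$ of $x_j$ and a reference state $s_0$ of $x_k$. For the other states $s$ of $x_k$, Bayes' rule gives

$$
\log\frac{\theta_{s|q}}{\theta_{s_0|q}}=\log\frac{\theta_{q|s}}{\theta_{q|s_0}}+\log\frac{\theta_s}{\theta_{s_0}}\equiv A_s+B_s.
$$

Let $Y$ be the distribution of $x_j$, and let $Z$ consist of the distributions of $x_k$ given the states of $x_j$. The vector $A$ ranges over the whole space. It tends to zero as $Y$ concentrates on $q$, and it vanishes when the distributions in $Z$ are equal. By Lemma 10, the densities of the block are equicontinuous in all directions.

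### 6.2 The Gaussian Case

As coordinates for the last block, take row $k$ of $\hat W$. By Equation 2, this row is

$$
\eta\,(\gamma,\beta,\eta)=d^*(c^*,0,d^*)+\beta^*(\gamma^*,\eta^*,\beta^*)\equiv A+B.
$$

The map defining $B$ is nonsingular where $\beta^*\ne0$, so $B$ has a density. With $Y=(c,d)$ and $Z=(\gamma,\beta,\eta)$, we have

$$
A=\frac{d\eta}{d^2+\beta^2}\,(d\gamma-\beta c,\ 0,\ d\eta).
$$

The range of $A$ spans the hyperplane on which the coordinate indexed by $x_j$ is zero. Also, $A\to0$ as $d\to0$ whenever $\beta\ne0$, and $A\to0$ as $\eta\to0$. Lemma 10 gives equicontinuity along this hyperplane. Because $n\ge3$, there are two choices of $x_j$, and the two hyperplanes span the space.

### 6.3 From the Last Variable to the Whole Domain

By the preceding subsections, we can pass to a subsequence along which the distribution of every last block converges in total variation. For each $k$, the prior $P_t$ is then within $o(1)$ of a product $\pi_t\otimes\nu$. Here $\pi_t$ is the distribution of the marginal parameters of $U\setminus\{x_k\}$, and $\nu$ is a fixed distribution, with a density, for the conditional parameters of $x_k$.

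Use the coordinates $(\theta_x)$ or $(\mu,\Sigma)$ on $\Theta$. Marginalizing out $x_k$ is then a linear map. Call its kernel $F_k$. A small translation along $F_k$ fixes the marginal parameters. It moves the conditional parameters by a map that is $C^1$-close to the identity, uniformly on compact sets. The sequence $\pi_t$ is tight, and the density of $\nu$ can be approximated in $L^1$ by a continuous function of compact support. Hence the densities of $P_t$ are equicontinuous along $F_k$.

The subspaces $F_k$ span all directions. In the Gaussian case, each coordinate involves some variable $x_k$. In the discrete case, a table orthogonal to every $F_k$ depends on no variable, and so is constant. The Kolmogorov–Riesz theorem completes the proof of Lemma 3. $\Box$

## 7 Additive Functions

In this section, we prove Lemma 4. We first find the functions that are exactly additive in every ordering. We then show that approximately additive functions can neither oscillate nor concentrate.

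### 7.1 Exact Solutions

We show that $\bigcap_\sigma\mathcal A_\sigma=\mathcal S$. One inclusion is Equation 4. For the other, let $g$ lie in the intersection. All derivatives below are taken in the sense of distributions.

In the discrete case, arrange the table with rows $x_1$ and columns $(x_2,\dots,x_n)$. Extend $g$ to all positive tables $G$ so that it is homogeneous of degree zero, and let $|G|$ be the total of $G$. The function $g$ is the sum of a function of the row totals and functions of single rows. The same is true for columns.

Consider $\partial^2g/\partial G_{ij}\partial G_{i'j'}$. For $i\ne i'$, it depends only on the row totals, and not on $j$ or $j'$. For $j\ne j'$, it depends only on the column totals, and not on $i$ or $i'$. Taking $i\ne i'$ and $j\ne j'$, we find that all mixed derivatives in two distinct cells are equal and depend only on $|G|$. By homogeneity, they equal $\kappa/|G|^2$ for a constant $\kappa$. Thus $g+\kappa\log|G|=\sum_xg_x(G_x)$. Euler's relation gives $\sum_xG_xg_x'(G_x)=\kappa$, so each term is constant and $g\in\mathcal S$.

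In the Gaussian case, let $D_j$, $D_{jj}$, and $D_{jk}$ denote differentiation along the exponential tilts of the sample distribution by $x_j$, $x_j^2/2$, and $x_jx_k$. These are constant vector fields in the coordinates $(W\mu,W)$, so they commute. We have

$$
D_j\mu_k=\Sigma_{jk},\qquad D_j\Sigma=0,\qquad D_{jj}\Sigma_{kl}=\Sigma_{jk}\Sigma_{jl}.
$$

A tilt involving only the variables in $X$ leaves the conditional distribution given $X$ unchanged. Using an ordering that begins with $X$, we see that the corresponding derivative of $g$ depends only on the marginal parameters of $X$. In particular, $A_k=D_kg$ and $B_k=D_{kk}g$ depend only on $(\mu_k,\Sigma_{kk})$. For $j\ne k$, we argue in four steps.

1. The identity $D_jA_k=D_kA_j$ shows that $\partial A_k/\partial\mu_k$ is a constant, the same for all $k$. Because $D_k(\mu'W\mu)=2\mu_k$, we can make this constant zero by subtracting a multiple of $\mu'W\mu$ from $g$.

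2. The identity $D_{jj}A_k=D_kB_j$ now reads $\Sigma_{jk}^2\,\partial A_k/\partial\Sigma_{kk}=\Sigma_{jk}\,\partial B_j/\partial\mu_j$. Varying $\Sigma_{jk}$ shows that both derivatives vanish.

3. The identity $D_{jj}B_k=D_{kk}B_j$ shows that $\partial B_k/\partial\Sigma_{kk}$ is a constant, the same for all $k$. We have $D_{kk}\log|W|=-\Sigma_{kk}$. After subtracting a multiple of $\log|W|$ and a linear function of $(W\mu,W)$, we may therefore assume that every $A_k$ and $B_k$ is zero.

4. The derivative $D_{jk}g$ depends only on the marginal parameters of $\{x_j,x_k\}$. It is annihilated by $D_j$ and $D_k$, so it does not depend on the means. For a third index $l$, it is annihilated by $D_{ll}$, which acts on it as
$$
\Sigma_{jl}^2\frac{\partial}{\partial\Sigma_{jj}}+\Sigma_{jl}\Sigma_{kl}\frac{\partial}{\partial\Sigma_{jk}}+\Sigma_{kl}^2\frac{\partial}{\partial\Sigma_{kk}}.
$$
Varying $\Sigma_{jl}$ and $\Sigma_{kl}$ shows that $D_{jk}g$ is constant.

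What remains of $g$ is affine in $(W\mu,W)$. Hence $g\in\mathcal S$.

### 7.2 Convergence in the Interior

Suppose that Lemma 4 is false. Then there are unit vectors $g_t\perp\mathcal S$ such that $\operatorname{dist}(g_t,\mathcal A_\sigma)\to0$ for every $\sigma$. By Section 7.1, every weak limit point of this sequence is zero, so $g_t\to0$ weakly. The rest of the section derives a contradiction.

In the Gaussian case, let $\mathcal Z\subset\Theta$ be the closed set on which $U$ splits into two nonempty independent groups. In the discrete case, let $\mathcal Z$ be empty. We claim that

$$
g_t\to0\quad\text{in }L^2\text{ on compact subsets of }\Theta\setminus\mathcal Z. \tag{8}
$$

Consider the finitely many operators $\mathcal D=\partial\partial'$, where $\partial$ and $\partial'$ are coordinate derivatives in two different blocks of one ordering. Each annihilates the corresponding $\mathcal A_\sigma$. Hence $\mathcal Dg_t\to0$ locally in the Sobolev space $H^{-2}$. We show that, outside $\mathcal Z$, their principal symbols do not all vanish at any nonzero covector.

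By means of the Fisher inner product, identify covectors at $\theta$ with scores. These are the functions $\xi(x)$ of mean zero, restricted to quadratic polynomials in the Gaussian case. Scores of different blocks of an ordering are orthogonal. Thus, if all the symbols vanish at $\xi\ne0$, then $\xi$ is the score of a single block in every ordering. Let $J\neq\emptyset$ be the set of variables on which $\xi$ depends. If $x_k\in J$, then $\xi$ must be the score of a block of $x_k$ in any ordering that ends with $x_k$.

In the discrete case, $\xi$ is then supported on a single line of the table, along which only $x_k$ varies. It therefore depends on another variable $x_j$, and so is also supported on a line in the direction of $x_j$. A nonzero function supported on one cell cannot have mean zero.

In the Gaussian case, $\xi$ has conditional mean zero given $U\setminus\{x_k\}$. Write $\xi$ as a polynomial in these variables and the residual $y_k=(W(x-\mu))_k$, which is independent of them. The part not involving $y_k$ must be constant, so $y_k$ divides $\xi-\xi(\mu)$. The residuals are linearly independent and $\xi$ is quadratic, so $|J|\le2<n$. Moreover, a factor of $\xi-\xi(\mu)$ involves only the variables in $J$. Hence $w_{kl}=0$ whenever $x_k\in J$ and $x_l\notin J$, and $\theta\in\mathcal Z$.

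Consequently, the fourth-order operator $\mathcal L=\sum\mathcal D^*\mathcal D$ is elliptic outside $\mathcal Z$. The interior elliptic estimate bounds the local $L^2$ norm of $g$ by the local $H^{-4}$ norm of $\mathcal Lg$ and the local $H^{-1}$ norm of $g$ (Folland, 1995, Chapter 6). For $g_t$, the first of these tends to zero as shown above, and the second by Rellich's theorem. This proves Equation 8.

### 7.3 The Limiting Measure

We now locate the mass of $g_t^2Q$, in the manner of concentration–compactness (Lions, 1984). Compactify each discrete block by taking the closed simplex. Compactify each Gaussian block by recording both its row $u_i$ and its coefficients $b_i$, and taking the closure with all coordinates in $[-\infty,\infty]$. We say that a block *escapes* if its value is one of the added points. A Gaussian block escapes exactly when an entry of its row is infinite or the last entry is zero.

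Let $\bar\Theta$ be the closure of $\Theta$ in the product of the compactified blocks of all orderings. A point of $\bar\Theta$ lies in $\Theta$ if and only if no block escapes in some, and hence in every, ordering. Passing to a subsequence, we may assume that $g_t^2Q$ converges weakly to a probability measure $\rho$ on $\bar\Theta$.

Fix $\sigma$, and let $g_{ta}=E_Q[g_t\mid\theta_a]$. Then $g_t-\sum_ag_{ta}\to0$ in norm, and each $g_{ta}\to0$ weakly. Integrate $(\sum_ag_{ta})^2$ against a product of continuous functions of the compactified blocks. The cross terms tend to zero, by independence under $Q$. Thus, along a further subsequence, the distribution of the blocks of $\sigma$ under $\rho$ is

$$
\sum_{a\in\sigma}\rho_a\otimes\bigotimes_{b\ne a}Q_b,\qquad\rho_a=\lim_t g_{ta}^2Q_a, \tag{9}
$$

where $Q_b$ is the distribution of block $b$ under $Q$.

By Equation 8, $\rho(\Theta\setminus\mathcal Z)=0$. We show that $\rho(\mathcal Z)=0$ as well in the Gaussian case. Let $x_k$ be last in $\sigma$. In a term of Equation 9 where $a$ is not last, all entries in row $k$ of $W$ are almost surely nonzero on $\Theta$. Such a term gives no mass to $\mathcal Z$. In the remaining term, all covariances among the variables other than $x_k$ are almost surely nonzero. Hence, almost everywhere on $\mathcal Z$, the variable $x_k$ is independent of the others, and the others are pairwise correlated. Because $n\ge3$, this cannot hold for two different choices of $k$.

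We conclude that $\rho(\Theta)=0$, so each $\rho_a$ is carried by escaping values. Equation 9 then has the following meaning.

**Escape property.** *Under $\rho$, exactly one block escapes in each ordering. Given the identity and value of that block, the other blocks of the ordering have the same joint distribution as under $Q$.*

It remains to show that no probability measure on $\bar\Theta$ has this property.

### 7.4 Impossibility of Escape in the Discrete Case

The joint table extends continuously to $\bar\Theta$. If the escaping block belongs to $x_i$, then the zero cells are those with one particular state of $\Pi_i$ and with $x_i$ in a nonempty proper subset of its states. The indicator of the zero cells therefore depends on $x_i$, and on no later variable.

Using an ordering with $x_i$ last, we see that the zero cells lie on a single line in the direction of $x_i$. Their indicator then depends on every other variable, so they also lie on a line in a second direction. Hence there is exactly one zero cell.

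Condition on an event of positive probability on which the zero cell is a given cell $x$. In every ordering, this event is determined by the escaping block. Let $\Lambda$ be the line through $x$ in the direction of $x_1$. With $x_1$ last, the total probability of $\Lambda$ is a function of blocks that do not escape. Its conditional expectation is therefore $\sum_{x'\in\Lambda}E_Q\theta_{x'}$. With $x_2$ last, each $\theta_{x'}$ for $x'\in\Lambda\setminus\{x\}$ is a function of blocks that do not escape, and has conditional expectation $E_Q\theta_{x'}$. Since $\theta_x=0$ on the event, we obtain $E_Q\theta_x=0$, which is false.

### 7.5 Impossibility of Escape in the Gaussian Case

First, we show that a row $(c,d)$ that is not last cannot escape. When it does, the next row $(\gamma,\beta,\eta)$ is distributed as under $Q$. In particular, that row is finite and $\beta\ne0$ almost surely. We take limits in Equation 2 and consider three events, supposing in turn that each has positive probability.

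1. *The event $d=0$.* Here $d^*=0$ and $\eta^*=|\beta|$. By symmetry, the events $d=0$ and $d^*=0$ agree almost surely. Applying the escape property in both orderings gives $E_Q(\eta^*)^2=E_Q\beta^2$. This contradicts the identity $(\eta^*)^2=d^2+\beta^2$ on $\Theta$.

2. *The event $d=\infty$.* Here $\eta^*=\infty$, $\beta^*=0$, and $d^*=\eta$. Conversely, if $\eta^*=\infty$ and $\beta^*=0$, then $(c^*,d^*)$ does not escape, and the inverse transformation gives $d=\infty$. The event is thus determined by the escaping block in both orderings. It follows that $E_Q(d^*)^2=E_Q\eta^2$. This contradicts the identity $\eta^2=(d^*)^2+(\beta^*)^2$ on $\Theta$.

3. *The event that $0<d<\infty$ and an entry of $c$ is infinite.* The corresponding entries of $c^*$ and $\gamma^*$ are both infinite. Two blocks of one ordering then escape, which is impossible.

Therefore the last block escapes in every ordering. For each $k$, the mean and covariance matrix of $U\setminus\{x_k\}$ are distributed as under $Q$, and are independent of the last block. Because $n\ge3$, these marginals determine a finite mean $\mu$ and a positive semidefinite matrix $\Sigma$. The matrix is singular, since $\rho(\Theta)=0$, but its principal submatrices of order $n-1$ are nonsingular. Its kernel is therefore a line, spanned by a vector $\omega$ with no zero entry.

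For each $k$, this line is determined by the coefficients $b_k$ recorded in the last block. Conditional on the line, then, every principal submatrix of order $n-1$ is still distributed as under $Q$. Let $T$ and $\alpha$ be the matrix and the degrees of freedom of the Wishart part of $Q$. Under $Q$, for any fixed $y\ne0$, the quantity $y'\Sigma y$ is distributed as $y'Ty/\chi^2_{\alpha-n+1}$ (Muirhead, 1982, Section 3.2). The same holds under our conditional distribution whenever $y$ has a zero entry.

Choose $y$ so that the ratios $y_k/\omega_k$ are distinct. The $n$ points $y^{(k)}=y-(y_k/\omega_k)\omega$ are distinct and collinear, and each has a zero entry. Because $\Sigma\omega=0$, the quadratic form of $\Sigma$ takes the same value at all of them. Comparing distributions, we find that the quadratic form of $T$ does so too. But $T$ is positive definite, and a strictly convex function cannot take the same value at three points of a line. This contradiction completes the proof of Lemma 4. $\Box$
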